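# The Glivenko–Cantelli theorem for the spatial distribution and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical spatial distribution is known to be uniformly consistent on compact subsets of a Banach space under a smoothness and a moment condition, and on the whole space for Euclidean norms. We determine how far this property extends. In a uniformly smooth space, it holds on the whole space for every distribution. In an arbitrary separable Banach space, we find the exact worst-case limit of the uniform error over a class of distributions that includes all nondegenerate Gaussian ones. Up to a change to an equivalent norm, the Glivenko–Cantelli theorem holds on the whole space if and only if the space is superreflexive, and on compact sets if and only if its dual is separable. We also characterize the uniformly smooth spaces in which the convergence is uniform over all distributions, and prove a Donsker theorem on doubling sets.

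*Key words and phrases:* Donsker property, Gaussian measure, Glivenko–Cantelli property, spatial depth, superreflexive space, uniform smoothness.

## 1. Introduction

The spatial distribution of a random element is the gradient of its expected distance function. Spatial quantiles are obtained by inverting it, and the spatial depth by taking its norm (see [6, 14, 15], and [20] for sample quantiles in Banach spaces). In $\mathbb R^d$, Glivenko–Cantelli and Donsker theorems for its empirical version were proved in [15].

Chakraborty and Chaudhuri [5] took up the infinite dimensional problem. Their Theorem 2.1 treats finite dimensional subspaces of a Hilbert space, and it extends to $L_p$ for even integers $p$. Their Theorem 2.2 gives uniform consistency on compact sets when the dual is separable, the derivative of the norm is pointwise Lipschitz, and an inverse moment is bounded. With a further moment and an entropy condition, it also gives a Donsker theorem.

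Recently, the authors of [11] bounded the expected uniform error over all of $\mathbb R^d$ by $4\sqrt{\pi/n}$, for every $d$ and every distribution. This settles uniform consistency for Hilbert norms, but the proof depends on the inner product. For general random convex functions, uniform laws of large numbers are available for enlarged subdifferentials [22], and they can fail without the enlargement even in the plane [23].

In this article, we ask in which Banach spaces the Glivenko–Cantelli theorem holds. Section 2 contains the main results. They remove the compactness and the moment condition from Theorem 2.2(a) of [5] in all uniformly smooth spaces, give the exact worst-case error in all separable spaces, and show that the geometric hypotheses are optimal up to renorming. Section 3 deals with rates and the Donsker property, and Section 4 with the spatial depth. All proofs are in the Appendix.

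## 2. Uniform consistency of the empirical spatial distribution in Banach spaces

Let $\mathcal X\neq\{0\}$ be a real separable Banach space with closed unit ball $\mathcal U$. Fix a map $z\mapsto \mathrm{SGN}_z$ into the unit ball of $\mathcal X^*$ such that $\mathrm{SGN}_z(z)=\|z\|$, $\mathrm{SGN}_0=0$, and $z\mapsto\mathrm{SGN}_z(h)$ is Borel for each $h$. Such a map exists by measurable selection. In a smooth space it is the Gâteaux derivative of the norm, as in [5]. In spaces like $C[0,1]$, our results hold for every choice of it.

For i.i.d. observations $X,X_1,X_2,\ldots$ with distribution $\mu$, put
$$S_x(h)=E\{\mathrm{SGN}_{x-X}(h)\},\qquad \widehat S_x=\frac1n\sum_{i=1}^n\mathrm{SGN}_{x-X_i}.$$
For a Borel set $B$, define
$$D_n(B)=\sup_{x\in B}\|\widehat S_x-S_x\|,\qquad D_n(B,h)=\sup_{x\in B}|(\widehat S_x-S_x)(h)|.$$
These suprema are universally measurable, and we complete the probability space. Note that $D_n(B)\le2$.

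We measure smoothness by
$$\Delta_t(z,h)=\frac{\|z+th\|+\|z-th\|-2\|z\|}{t},\qquad \omega(t)=\sup_{\|z\|=1,\ h\in\mathcal U}\Delta_t(z,h).$$
Both are nondecreasing in $t>0$. The norm is Fréchet differentiable if $\sup_{h\in\mathcal U}\Delta_t(z,h)\to0$ as $t\downarrow0$ for each $z\ne0$. It is uniformly Gâteaux differentiable if $\sup_{\|z\|=1}\Delta_t(z,h)\to0$ for each $h$, and uniformly smooth if $\omega(0+)=0$. For a finite measure $\nu$, let
$$r_t(\nu,B)=\sup_{x\in B,\ h\in\mathcal U}\int\Delta_t(x-y,h)\,\nu(dy),\qquad r(\nu,B)=\lim_{t\downarrow0}r_t(\nu,B).$$
On the real line, $r(\nu,\mathbb R)$ is twice the mass of the largest atom of $\nu$. The following assumption is the one made in [5].

**Assumption (A).** There is a measurable $T:\mathcal X\setminus\{0\}\to(0,\infty)$ with $\|\mathrm{SGN}_{z+h}-\mathrm{SGN}_z\|\le T(z)\|h\|$ whenever $z\neq0,-h$.

**Theorem 2.1.** *Let $\mu_1$ be the restriction of $\mu$ to the complement of its atoms. For every Borel set $B$,*
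$$\limsup_{n\to\infty}D_n(B)\le r(\mu_1,B)\le\omega(0+)\quad\text{almost surely}.$$
*Further, $D_n(B)\to0$ almost surely in each of the following cases.*

(a) *The norm is Fréchet differentiable, $B$ is compact, and $\mu$ is arbitrary.*

(b) *Assumption (A) holds, and $\sup_{x\in B}\int T(x-y)\,\mu_1(dy)<\infty$.*

(c) *The norm is uniformly smooth, $B=\mathcal X$, and $\mu$ is arbitrary.*

Assumption (A) implies Fréchet differentiability. So (a) shows that the moment condition in Theorem 2.2(a) of [5] is unnecessary. By (b), the hypotheses of that theorem give convergence on all bounded sets.

We turn to the exact size of the error. Define the geometric constant
$$\kappa(\mathcal X)=\inf_{m\ge1,\ y_1,\ldots,y_m\in\mathcal X}\ \sup_{x\in\mathcal X,\ h\in\mathcal U}\ \frac1m\sum_{j=1}^m\Delta_1(x-y_j,h).$$
It lies in $[0,2]$, and it measures the roughness of the norm that survives averaging over translates.

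Call $\mu$ *shift continuous* if, for a dense set of vectors $v$, the law of $X+sv$ converges to $\mu$ in total variation as $s\to0$ (see [2]). In $\mathbb R^d$, this is absolute continuity. Nondegenerate Gaussian distributions are shift continuous by the Cameron–Martin theorem. So are their scale mixtures, such as $t$-processes, and their convolutions with arbitrary distributions.

Recall that $\mathcal X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

**Theorem 2.2.** *Let $\mathcal X$ be any separable Banach space.*

(a) *If $\mu$ is shift continuous, then $\limsup_n D_n(\mathcal X)\le\kappa(\mathcal X)$ almost surely. Whatever the value of $\kappa(\mathcal X)$, we also have $D_n(\mathcal X,h)\to0$ almost surely for every $h$.*

(b) *There is a nondegenerate Gaussian $\mu$ for which $D_n(\mathcal X)\to\kappa(\mathcal X)$ almost surely, and $E\{D_n(\mathcal X)\}\ge\kappa(\mathcal X)$ for all $n$.*

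(c) *We have $\kappa(\mathcal X)\le\omega(0+)$, with equality if the norm is uniformly Gâteaux differentiable. If $\mathcal X$ is not superreflexive, then $\kappa(\mathcal X)=2$.*

Thus, $\kappa(\mathcal X)=0$ is necessary and sufficient for the Glivenko–Cantelli theorem to hold on the whole space for all shift continuous distributions. A uniformly Gâteaux differentiable norm has this property if and only if it is uniformly smooth.

In $C[0,1]$, $L_1[0,1]$ or $c_0$, under any equivalent norm, some nondegenerate Gaussian distribution gives $D_n(\mathcal X)=2$ almost surely *for every sample size*. This is the largest possible error. For the same distribution, the convergence is uniform over $\mathcal X$ in the weak\* topology.

The next theorem shows that the failure does not come from remote points.

**Theorem 2.3.** *Let $0<\varepsilon<1$.*

(a) *If $\mathcal X$ is not superreflexive, there is a nondegenerate Gaussian $\mu$ with $\liminf_nD_n(\mathcal U)\ge2-\varepsilon$ almost surely.*

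(b) *If $\mathcal X^*$ is not separable, there are a nondegenerate Gaussian $\mu$ and a compact set $K$, consisting of a convergent sequence and its limit, with $\liminf_nD_n(K)\ge1-\varepsilon$ almost surely.*

A superreflexive space has an equivalent uniformly smooth norm [9], and a space with separable dual has an equivalent Fréchet differentiable norm (see Chapters IV and II of [7]). Both properties of the space are unaffected by renorming. So Theorems 2.1 and 2.3 yield the following.

**Theorem 2.4.** *Let $\mathcal X$ be a separable Banach space.*

(a) *There is an equivalent norm under which $D_n(\mathcal X)\to0$ almost surely for every $\mu$ if and only if $\mathcal X$ is superreflexive. The same holds with $D_n(\mathcal U)$ in place of $D_n(\mathcal X)$.*

(b) *There is an equivalent norm under which $D_n(K)\to0$ almost surely for every $\mu$ and every compact $K$ if and only if $\mathcal X^*$ is separable.*

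*Both equivalences remain true if $\mu$ is restricted to nondegenerate Gaussian distributions.*

For a fixed norm with $\kappa(\mathcal X)=0<\omega(0+)$, we do not obtain an exact criterion covering the distributions that are not shift continuous.

## 3. Rates of convergence and the Donsker property

A set $Z$ is *doubling* with constant $\lambda$ if each bounded subset of $Z$ can be split into at most $\lambda$ parts of at most half its diameter. Finite dimensional subspaces and their bi-Lipschitz images are doubling.

**Theorem 3.1.** *Suppose that $\omega(t)\le ct^\alpha$ for some $c,\alpha>0$, and let $Z$ be a doubling Borel set. For every $\mu$ and every continuous linear $g:\mathcal X^*\to\mathbb R^d$, the process $\{g(\sqrt n(\widehat S_x-S_x)):x\in Z\}$ converges weakly, in the uniform norm, to a tight Gaussian process. Moreover, $E\{D_n(Z,h)\}\le C\|h\|/\sqrt n$, where $C$ depends only on $c,\alpha,\lambda$.*

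This extends the Donsker statement in Theorem 2.1 of [5] to nonlinear index sets, to distributions with atoms, and to every space with smoothness of power type. Each superreflexive space has an equivalent norm of this kind (see [17]).

Whether there is a distribution-free rate on the whole space depends on the VC dimension of expanded balls, a quantity studied in [12].

**Assumption (V).** For each $b>1$, there is an $m$ for which no points $y_1,\ldots,y_m$ and $x_A$, $A\subseteq\{1,\ldots,m\}$, satisfy
$$\|x_A-y_i\|\le1\ \text{ for } i\in A,\qquad \|x_A-y_i\|\ge b\ \text{ for } i\notin A.\tag{3.1}$$

**Theorem 3.2.** *Let $\mathcal X$ be uniformly smooth.*

(a) *If Assumption (V) holds, then $\sup_\mu E\{D_n(\mathcal X)\}\to0$.*

(b) *Suppose that it fails. For every $h\ne0$ and every positive sequence $a_n\to0$, there are a compact set $K$ and a nonatomic $\mu$ such that $\sup_xE\|x-X\|^{-2}<\infty$ and $E\{D_n(K,h)\}/a_n\to\infty$.*

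Assumption (V) holds if the ultrapowers of $\mathcal X$ are stable in the sense of [16]. Indeed, the sets $A=\{1,\ldots,k\}$ in (3.1) would give two bounded sequences in an ultrapower whose mutual distances have different iterated limits. By [19], this covers the mixed norm spaces $L_p(L_q)$ with $1<p,q<\infty$.

Assumption (V) can fail in a renormed Hilbert space. Take an orthonormal basis consisting of vectors $e_i$, $i\in\mathbb N$, and $f_A$, $A\subset\mathbb N$ finite. Write $|\cdot|$ for the Hilbert norm, and put
$$p(x)=\max\Big\{|x|,\ \sup_{(i,A):\,i\notin A}|\langle x,f_A-e_i\rangle|\Big\},\qquad \|x\|^2=\inf_w\{p(w)^2+4|x-w|^2\}.$$
Since $|x|\le p(x)\le\sqrt2|x|$, the Cauchy–Schwarz inequality gives $\sqrt{2/3}\,p\le\|\cdot\|\le p$. Hence $\|f_A-e_i\|\le\sqrt2$ for $i\in A$, and $\|f_A-e_i\|\ge\sqrt{8/3}$ for $i\notin A$. So Assumption (V) fails.

The parallelogram law gives $\|x+v\|^2+\|x-v\|^2-2\|x\|^2\le8|v|^2\le12\|v\|^2$, whence $\omega(t)\le6t$. By (A.3) below, Assumption (A) holds with $T(z)=24/\|z\|$.

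In this space, the pair $(K,\mu)$ of Theorem 3.2(b) satisfies every hypothesis of the Donsker theorem in Theorem 2.2(b) of [5] except the entropy condition. As a bounded Donsker class has expected uniform error $O(n^{-1/2})$ ([24], Lemma 2.3.11), that condition cannot be dropped. The example also shows that the bound in [11] has no analogue, at any rate, for all equivalent uniformly smooth norms on a Hilbert space.

## 4. Consequences for the spatial depth

The spatial depth $1-\|S_x\|$ and its empirical version $1-\|\widehat S_x\|$ differ by at most $D_n(B)$ on $B$. So Theorem 2.1 extends the consistency statement in Theorem 4.1 of [5]. In a uniformly smooth space, the empirical depth is uniformly consistent on the whole space for every distribution. In particular, all points of a DD-plot approach their population positions simultaneously, although the observations need not stay in a compact set. Our lower bounds concern $\widehat S_x$ itself, and we do not claim them for its norm.

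## Appendix: The proofs

Let
$$q_t^+(z,h)=\frac{\|z+th\|-\|z\|}{t},\qquad q_t^-(z,h)=\frac{\|z\|-\|z-th\|}{t},$$
so that $\Delta_t=q_t^+-q_t^-$. For $h\in\mathcal U$, these functions take values in $[-1,1]$ and are $(2/t)$-Lipschitz in $z$. Since $\mathrm{SGN}_z$ is a subgradient of the norm at $z$, we have, for $s\ge t$,
$$\mathrm{SGN}_{z-sh}(h)\le q_t^-(z,h)\le\mathrm{SGN}_z(h)\le q_t^+(z,h)\le\mathrm{SGN}_{z+sh}(h).\tag{A.1}$$
Consequently, for $z\ne0$ and $\|w\|\le a$,
$$0\le\|z+w\|-\|z\|-\mathrm{SGN}_z(w)\le\Delta_1(z,w)\le a\,\omega(a/\|z\|).\tag{A.2}$$
If $\|v\|\le t=\delta\|z\|$ and $h\in\mathcal U$, then (A.1) and (A.2) give
$$t\,\mathrm{SGN}_{z+v}(h)\le\|z+v+th\|-\|z+v\|\le t\,\mathrm{SGN}_z(h)+2t\,\omega(2\delta).$$
Thus,
$$\|\mathrm{SGN}_{z+v}-\mathrm{SGN}_z\|\le2\omega(2\delta)\quad\text{whenever }\|v\|\le\delta\|z\|.\tag{A.3}$$
Also, $E\{D_n(B)\}$ and $E\{D_n(B,h)\}$ are nonincreasing in $n$, because an empirical measure is the average of its leave-one-out versions.

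**Fact A.1** ([18]). *On a separable metric space, weak convergence of finite measures implies uniform convergence of the integrals over any uniformly bounded, equicontinuous class of functions.*

**Proof of Theorem 2.1.** We use the classical device of bracketing a subgradient by difference quotients, after separating the atoms as in [5]. Let $\mu_2=\mu-\mu_1$. Let $\widehat\mu_2$ and $\widehat\mu_1$ be the restrictions of the empirical measure to the atoms of $\mu$ and to their complement.

By the strong law and Scheffé's lemma, $\|\widehat\mu_2-\mu_2\|_{TV}\to0$ almost surely. Also, $\widehat\mu_1\to\mu_1$ weakly almost surely. For $h\in\mathcal U$, (A.1) gives
$$(\widehat S_x-S_x)(h)\le\int\Delta_t(x-y,h)\,\mu_1(dy)+\int q_t^+(x-y,h)\,(\widehat\mu_1-\mu_1)(dy)+\|\widehat\mu_2-\mu_2\|_{TV}.\tag{A.4}$$
By Fact A.1, the middle term tends to zero uniformly in $x$ and $h$ for each $t$. Taking suprema, and letting $n\to\infty$ and then $t\downarrow0$, we get the first inequality.

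Next, $\sup_x\mu_1\{y:\|x-y\|\le\delta\}\to0$ as $\delta\downarrow0$. Otherwise, there are balls with radii tending to zero and masses bounded away from zero. Some point belongs to infinitely many of them, and that point is an atom of $\mu_1$, a contradiction. Since $\Delta_t(z,h)\le\omega(t/\|z\|)$, we have
$$r_t(\mu_1,\mathcal X)\le2\sup_x\mu_1\{y:\|x-y\|\le\sqrt t\}+\omega(\sqrt t).$$
This proves the second inequality and (c).

For (a), let $\psi_t(z)=\sup_{h\in\mathcal U}\Delta_t(z,h)$. The functions $x\mapsto\int\psi_t(x-y)\,\mu_1(dy)$ are continuous. They decrease to zero as $t\downarrow0$, since $\mu_1\{x\}=0$. By Dini's theorem, $r(\mu_1,B)=0$.

Under Assumption (A), (A.1) gives $\Delta_t(z,h)\le2tT(z)$ for $z\ne0$ and $h\in\mathcal U$, the case $z\pm th=0$ following by continuity in $t$. This proves (b), as well as Fréchet differentiability. ∎

All the lower bounds in Section 2 come from one construction. Fix $t_1\in(0,1]$ and put $t_{k+1}=4^{-k}t_k$. Take unit vectors $e_k$ with dense linear span and independent standard normal variables $\xi_k,\eta_k$. Given $h_1,h_2,\ldots\in\mathcal U$, define
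$$Y_0=0,\qquad Y_k=\sum_{j\le k}(t_j\xi_jh_j+t_{j+1}\eta_je_j),\qquad Y=\lim_kY_k.$$
The series converges absolutely almost surely, $Y$ is a nondegenerate Gaussian element, and $E\|Y_k\|\le2t_1$. The law $\nu_k$ of $Y_k$ depends only on $h_1,\ldots,h_k$. So $h_k$ may be chosen after $\nu_{k-1}$ is known.

**Lemma A.2.** *Suppose that the points $x_k$ satisfy*
$$\liminf_{k\to\infty}\int\Delta_{t_k}(x_k-y,h_k)\,\nu_{k-1}(dy)\ge\theta.$$
*Let $\mu$ be the law of $Y$, and $B=\{x_k-jt_kh_k:\ j,k\in\mathbb N,\ j\le k\}$. Then $\liminf_nD_n(B)\ge\theta$ almost surely.*

**Proof.** Put $W_k=Y-Y_{k-1}-t_k\xi_kh_k$ and $V_k=2\|W_k\|/t_k$. Since $E\|W_k\|\le2\sum_{l>k}t_l\le3t_{k+1}$, we have $\sum_kEV_k<\infty$. So $V_k\to0$ almost surely and in mean.

Let $Q_k^\pm=q_{t_k}^\pm(x_k-Y_{k-1},h_k)$. Fix $j$, and put $z_k=x_k-jt_kh_k$ for $k\ge j$. Then
$$z_k-Y=(x_k-Y_{k-1}-W_k)-(j+\xi_k)t_kh_k.$$
By (A.1) and the Lipschitz property of $q_t^\pm$,
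$$\begin{aligned}\mathrm{SGN}_{z_k-Y}(h_k)&\ge Q_k^+-V_k&&\text{if }\xi_k\le-j-1,\\ \mathrm{SGN}_{z_k-Y}(h_k)&\le Q_k^-+V_k&&\text{if }\xi_k\ge1-j.\end{aligned}\tag{A.5}$$
With $\Phi$ the standard normal distribution function, the second inequality gives
$$S_{z_k}(h_k)\le EQ_k^-+EV_k+2\Phi(1-j).\tag{A.6}$$

Generate the sample from independent copies of the coefficients, marking the $i$th copy of each variable by a subscript $i$. Fix $n$ and $\varepsilon>0$. Let $\mathcal A_k$ be the $\sigma$-field generated by $\xi_{l,i},\eta_{l,i}$ for $l\le k$ and $i\le n$. Define
$$G_k=\Big\{\frac1n\sum_{i\le n}Q^+_{k,i}\ge EQ_k^+-\varepsilon\Big\},\qquad H_k=\Big\{\max_{i\le n}\xi_{k,i}\le-j-1\Big\}.$$
Here $G_k\in\mathcal A_{k-1}$, and $P(G_k)\ge1-e^{-n\varepsilon^2/2}$ by Hoeffding's inequality. So $G_k$ occurs infinitely often with at least this probability.

The event $H_k\in\mathcal A_k$ is independent of $\mathcal A_{k-1}$, and its probability $\Phi(-j-1)^n>0$ does not depend on $k$. By Lévy's conditional Borel–Cantelli lemma, $G_k\cap H_k$ occurs infinitely often almost surely on the event that $G_k$ does. On $G_k\cap H_k$, (A.5) and (A.6) give
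$$(\widehat S_{z_k}-S_{z_k})(h_k)\ge E(Q_k^+-Q_k^-)-\varepsilon-2\Phi(1-j)-EV_k-\frac1n\sum_{i\le n}V_{k,i}.$$
Letting $k\to\infty$ along these occurrences, we get
$$P\{D_n(B)\ge\theta-\varepsilon-2\Phi(1-j)\}\ge1-e^{-n\varepsilon^2/2}.$$
Apply the Borel–Cantelli lemma in $n$, and then let $\varepsilon\to0$ and $j\to\infty$. ∎

**Fact A.3** ([13, 21]; see [17], Chapter 11). *If $\mathcal X$ is not superreflexive, then for all $m\ge2$ and $\varepsilon>0$ there are $v_1,\ldots,v_m\in\mathcal U$ with $\|v_1+\cdots+v_k-v_{k+1}-\cdots-v_m\|>m-\varepsilon$ for $1\le k<m$.*

The next proof uses a familiar principle: a bounded convex function is nearly affine at some node of a long dyadic tree (cf. [4, 17]).

**Lemma A.4.** *Suppose that $\mathcal X$ is not superreflexive, and let $\nu$ be a probability measure with $\int\|y\|\,\nu(dy)\le M$, where $M>0$. For all $\theta\in(0,1)$ and $t>0$,*
$$r_t\Big(\nu,\frac{3M}{1-\theta}\,\mathcal U\Big)\ge2\theta^2.$$

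**Proof.** Let $F(x)=\int\|x-y\|\,\nu(dy)$ and $F^*(w)=\sup_x\{w(x)-F(x)\}$. Since $|F(x)-\|x\||\le M$, we have $|F^*(w)|\le M$ for $\|w\|\le1$.

Apply Fact A.3 with $m=2^N+1$ and $\varepsilon=1-\theta$. Let $u_k$, $1\le k\le2^N$, be a norming functional of the $k$th signed sum. Then $u_k(v_i)\ge\theta$ for $i\le k$, and $u_k(v_i)\le-\theta$ for $i>k$.

For a dyadic block $I\subseteq\{1,\ldots,2^N\}$, put $w_I=\theta|I|^{-1}\sum_{k\in I}u_k$. If $I'$ and $I''$ are the left and right halves of $I$, and $h=v_{\min I''}$, then
$$w_I=\tfrac12(w_{I'}+w_{I''}),\qquad (w_{I''}-w_{I'})(h)\ge2\theta^2.$$
In each of the $N+1$ generations of blocks, the average of $F^*(w_I)$ lies in $[-M,M]$. By telescoping, some block satisfies
$$F^*(w_{I'})+F^*(w_{I''})\le2F^*(w_I)+4M/N.$$
Choose $x$ with $w_I(x)-F(x)\ge F^*(w_I)-M/N$. The right side is at least $-2M$, and the left side is at most $M-(1-\theta)\|x\|$. So $\|x\|\le3M/(1-\theta)$. Finally,
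$$\begin{aligned}F(x+th)+F(x-th)&\ge w_{I''}(x+th)+w_{I'}(x-th)-F^*(w_{I''})-F^*(w_{I'})\\&\ge2F(x)+2\theta^2t-6M/N.\end{aligned}$$
Divide by $t$ and let $N\to\infty$. ∎

**Proof of Theorem 2.2.** Write $r_t(\nu)=r_t(\nu,\mathcal X)$ and $\kappa=\kappa(\mathcal X)$. Let $\nu^{(t)}$ be the image of $\nu$ under $y\mapsto ty$. For probability measures,
$$r_t(\nu^{(t)})=r_1(\nu),\qquad r_t(\nu'*\nu)\le r_t(\nu),\qquad |r_t(\nu)-r_t(\nu')|\le2\|\nu-\nu'\|_{TV}.$$
By Fact A.1, $r_t$ is continuous under weak convergence. The measures $m^{-1}\sum_j\delta_{y_j}$ are weakly dense, even when the $y_j$ are taken from a given dense set. Hence
$$r_t(\nu)\ge\kappa\quad\text{for every probability measure }\nu\text{ and every }t>0.\tag{A.7}$$

(a) Let $\mathcal V$ be the dense set of all vectors along which $\mu$ is shift continuous. Given $\varepsilon>0$, choose $\nu$ supported on finitely many points of $\mathcal V$ with $r_1(\nu)\le\kappa+\varepsilon$. Then
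$$r_t(\mu)\le r_t(\mu*\nu^{(t)})+2\|\mu*\nu^{(t)}-\mu\|_{TV}\le\kappa+\varepsilon+o(1)\quad\text{as }t\downarrow0.$$
So $r(\mu,\mathcal X)=\kappa$, and Theorem 2.1 gives the first claim.

For $h\in\mathcal V\cap\mathcal U$, (A.1) gives
$$\int\Delta_t(x-y,h)\,\mu(dy)\le(S_{x+th}-S_{x-th})(h)\le\|\mu*\delta_{th}-\mu*\delta_{-th}\|_{TV},$$
which tends to zero uniformly in $x$. Using (A.4) for $h$ and $-h$, we get $D_n(\mathcal X,h)\to0$. This extends to all $h$, since $D_n(\mathcal X,h)$ is positively homogeneous and $2$-Lipschitz in $h$.

(b) By (A.7), we can choose $x_k$ and $h_k$ successively so that the integral in Lemma A.2 is at least $\kappa-1/k$. That lemma and (a) give $D_n(\mathcal X)\to\kappa$. The expectations are nonincreasing and converge to $\kappa$, so they are all at least $\kappa$.

(c) The bound $\kappa\le\omega(0+)$ follows from (A.7) and Theorem 2.1, applied to any nonatomic distribution. Lemma A.4 gives $\kappa=2$ when $\mathcal X$ is not superreflexive.

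Suppose that the norm is uniformly Gâteaux differentiable, and let $\nu$ be finitely supported. After a translation, which does not change $r_1(\nu)$, it has mean zero. For $R>0$, choose $\|x\|=R$ and $h\in\mathcal U$ with $\Delta_1(x,h)\ge\omega(0+)-1/R$. By Jensen's inequality and (A.2),
$$\int\|x-y\pm h\|\,\nu(dy)\ge\|x\pm h\|,\qquad \int\|x-y\|\,\nu(dy)\le\|x\|+\int\Delta_1(x,y)\,\nu(dy).$$
Therefore,
$$r_1(\nu)\ge\omega(0+)-\frac1R-2\int\Delta_{1/R}(x/R,y)\,\nu(dy).$$
The last integral tends to zero as $R\to\infty$, which proves $\kappa\ge\omega(0+)$. ∎

**Fact A.5** ([3]). *Let $F$ be a continuous convex function on $\mathcal X$, and suppose that $F(z)\ge F(x)+u(z-x)-\delta^2$ for all $z$, where $u\in\mathcal X^*$ and $\delta>0$. Then there are $x'$ and a subgradient $u'\in\partial F(x')$ with $\|x'-x\|\le\delta$ and $\|u'-u\|\le\delta$.*

**Proof of Theorem 2.3.** (a) Take $\theta<1$ with $2\theta^2\ge2-\varepsilon$, and $t_1$ with $6t_1/(1-\theta)+t_1\le1$. By Lemma A.4 with $M=2t_1$, we can successively choose $h_k$ and $x_k$ with $\|x_k\|\le6t_1/(1-\theta)$, so that the integral in Lemma A.2 is at least $2\theta^2-1/k$. Since $kt_k\le t_1$, the set $B$ in that lemma lies in $\mathcal U$.

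(b) Take $t_1$ with $8\sqrt{t_1}\le\varepsilon/2$. Put $\theta_1=1-\varepsilon/2$ and $\theta_{k+1}=\theta_k-4\sqrt{t_k}$, so that $\theta_k\ge1-\varepsilon$ for all $k$. Let $F_k(x)=\int\|x-y\|\,\nu_k(dy)$. These functions are convex and $1$-Lipschitz, and $|F_k-F_{k-1}|\le2t_k$.

We construct points $x_k$ and uncountable families $\mathcal P_k$ of pairs $(x,u)$ with three properties:

- $u\in\partial F_{k-1}(x)$;
- $\|x-x_k\|\le t_k^2$;
- the functionals of distinct pairs are at distance at least $\theta_k$.

A maximal $\theta_1$-separated subset of the unit sphere of $\mathcal X^*$ is uncountable, by Riesz's lemma and nonseparability. Its members are subgradients of $F_0=\|\cdot\|$ at $0$. This gives $\mathcal P_1$, with $x_1=0$.

Given $\mathcal P_k$, take two of its pairs $(x,u)$ and $(\tilde x,\tilde u)$, and choose $h_k\in\mathcal U$ with $(u-\tilde u)(h_k)\ge\theta_k-t_k$. The subgradient inequality and the Lipschitz property give
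$$\begin{aligned}F_{k-1}(x_k+t_kh_k)&\ge F_{k-1}(x_k)+t_ku(h_k)-2t_k^2,\\ F_{k-1}(x_k-t_kh_k)&\ge F_{k-1}(x_k)-t_k\tilde u(h_k)-2t_k^2.\end{aligned}$$
So the integral in Lemma A.2 is at least $\theta_k-5t_k$.

The choice of $h_k$ determines $F_k$. Every pair in $\mathcal P_k$ satisfies the hypothesis of Fact A.5 for $F_k$ with $\delta=2\sqrt{t_k}$. The resulting pairs $(x',u')$ have $\theta_{k+1}$-separated functionals. As $\mathcal X$ is separable, uncountably many of these pairs have $x'$ in one ball of radius $t_{k+1}^2$. Let $\mathcal P_{k+1}$ consist of them, and let $x_{k+1}$ be the center of that ball.

Now $\|x_{k+1}-x_k\|\le t_k^2+2\sqrt{t_k}+t_{k+1}^2$, so $x_k$ converges. Since $kt_k\to0$, the set $B$ in Lemma A.2 can be listed as a sequence with the same limit. Adding this limit gives $K$. ∎

For a class $\mathcal F$ of functions, let $\mathcal N(\varepsilon,\mathcal F,n)$ be the least number with the following property. For any $n$ points, $\mathcal F$ can be split into that many parts so that two members of a part differ by at most $\varepsilon$ at each of the points. We use the classes
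$$\mathcal F=\{y\mapsto\mathrm{SGN}_{x-y}(h):x\in\mathcal X,\ h\in\mathcal U\},\qquad \mathcal D=\{\mathcal U\ni y\mapsto\|x-y\|:x\in\mathcal U\},$$
and the subclass $\mathcal F_{Z,h}$ of $\mathcal F$ in which $h\in\mathcal U$ is fixed and $x\in Z$.

**Lemma A.6.** *Let $\mathcal X$ be uniformly smooth, $0<\delta\le1/2$ and $\tau=2\omega(2\delta)$.*

(a) *If $Z$ is doubling, then $\mathcal N(2\tau+\delta,\mathcal F_{Z,h},n)\le(n+1)^3\delta^{-C}$, with $C$ depending only on $\lambda$.*

(b) $\mathcal N(3\tau+2\delta,\mathcal F,n)\le(n+1)^3(3/\delta)\,\mathcal N(\delta^5/2,\mathcal D,n)^3$.

**Proof.** Fix $y_1,\ldots,y_n$. Given $x$, let $y_i$ be a nearest one of these points. Put $\rho=\|x-y_i\|$ and $d_j=\|y_j-y_i\|$. Call $j$ *inner* if $d_j\le\delta\rho$, *outer* if $\rho<\delta d_j$, and *middle* otherwise.

The index $i$ and the numbers of inner and outer indices determine this classification. So the points $x$ fall into at most $(n+1)^3$ types, and we consider one type. By (A.3),
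$$\|\mathrm{SGN}_{x-y_j}-\mathrm{SGN}_{x-y_i}\|\le\tau\ \ (j\text{ inner}),\qquad \|\mathrm{SGN}_{x-y_j}-\mathrm{SGN}_{y_i-y_j}\|\le\tau\ \ (j\text{ outer}).$$
Splitting into at most $3/\delta$ parts according to the value of $\mathrm{SGN}_{x-y_i}(h)$ determines the inner coordinates to within $2\tau+\delta$.

If the type has a middle index $j_0$, put $\ell=d_{j_0}>0$. Then
$$\|x-y_i\|<\ell/\delta,\qquad \|x-y_j\|\ge\delta\ell\ \text{ for all }j,\qquad d_j<\ell/\delta^2\ \text{ for middle }j.\tag{A.8}$$

(a) As $h$ is fixed, the outer coordinates are already determined to within $2\tau$. If there is a middle index, the points of $Z$ of this type form a set of diameter at most $2\ell/\delta$. Split it into at most $\delta^{-5\log_2\lambda}$ parts of diameter at most $\delta^2\ell$. By (A.3) and (A.8), each middle coordinate varies by at most $\tau$ on a part.

(b) By (A.1), $|\mathrm{SGN}_z(h)-q_t^+(z,h)|\le\omega(\delta)\le\tau/2$ whenever $t\le\delta\|z\|$. So an outer coordinate is within $3\tau/2$ of $(\|\delta h-w_j\|-1)/\delta$, where $w_j=(y_j-y_i)/d_j$. One partition of $\mathcal D$, applied to the center $\delta h$ at the points $w_j$, determines the outer coordinates to within $3\tau+\delta$.

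With $t=\delta^2\ell$, a middle coordinate is within $\tau/2$ of $(\|x+th-y_j\|-\|x-y_j\|)/t$. By (A.8), the points $x$, $x+th$ and $y_j$ lie in the ball of radius $2\ell/\delta^2$ about $y_i$. Rescale this ball to $\mathcal U$. Two further partitions of $\mathcal D$ determine both distances to within $\delta^3\ell=\delta t$, and hence the middle coordinates to within $\tau+2\delta$. ∎

**Proof of Theorem 3.1.** Below, constants depend only on $c,\alpha,\lambda$. By Lemma A.6(a), $\mathcal N(\varepsilon/2,\mathcal F_{Z,h},n)\le(n+1)^3(2/\varepsilon)^{C_1}$ for $0<\varepsilon\le1$.

We now use the sampling argument of [8]. Let $Q$ be a probability measure, and suppose that $N\ge2$ members of $\mathcal F_{Z,h}$ are at mutual $L_2(Q)$-distance greater than $\varepsilon$. Any two of them differ by more than $\varepsilon/2$ on a set of $Q$-measure at least $\varepsilon^2/6$. By the union bound, with positive probability a sample of size $n=\lceil12\varepsilon^{-2}\log N\rceil$ from $Q$ contains such a point for every pair. Hence $N\le(n+1)^3(2/\varepsilon)^{C_1}$, which implies $N\le(2/\varepsilon)^{C_2}$.

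Thus, $\mathcal F_{Z,h}$ has envelope one and polynomially bounded uniform covering numbers. It is Borel parametrized by $Z$, so the usual measurability conditions hold. By Theorems 2.5.2 and 2.14.1 of [24], it is a Donsker class for every $\mu$, and $E\{D_n(Z,h)\}\le C/\sqrt n$.

The same entropy bound, with other constants, holds for a finite union of such classes. A uniformly smooth space is reflexive, so each coordinate of $g$ is evaluation at a vector of $\mathcal X$. This completes the proof. ∎

**Fact A.7** ([1]). *Let $\mathcal D$ be a uniformly bounded class of functions. Suppose that, for each $\gamma>0$, only finitely many $m$ admit a level $a$, points $y_1,\ldots,y_m$ and functions $f_A\in\mathcal D$, $A\subseteq\{1,\ldots,m\}$, with $f_A(y_i)\le a-\gamma$ for $i\in A$ and $f_A(y_i)\ge a+\gamma$ for $i\notin A$. Then $\log\mathcal N(\varepsilon,\mathcal D,n)=O(\log^2n)$ for each $\varepsilon>0$.*

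**Proof of Theorem 3.2.** (a) For our class $\mathcal D$, a configuration as in Fact A.7 has $\gamma\le a\le2$. Dividing all points by $a$ gives (3.1) with $b=1+\gamma/2$. So Fact A.7 applies, and Lemma A.6(b) gives $\log\mathcal N(\varepsilon,\mathcal F,n)=O(\log^2n)$ for each $\varepsilon>0$. By symmetrization and the maximal inequality for finitely many Rademacher sums,
$$\sup_\mu E\{D_n(\mathcal X)\}\le2\varepsilon+2\sqrt{2n^{-1}\log\{2\mathcal N(\varepsilon,\mathcal F,n)\}}.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

(b) Assume that $\|h\|=1$, and that (3.1) is possible for all $m$ with some $b\in(1,2]$. Translate so that $x_{\{1,\ldots,m\}}=0$. Then $\|y_i\|\le1$, and $\|x_A\|\le2$ for nonempty $A$. The $y_i$ are $(b-1)$-separated, so $\mathcal X$ is infinite dimensional.

Put $\beta=(b-1)/8$, and choose $L$ with $4\omega(4/L)\le\beta$. Let $W$ be uniform on the ball of radius $\beta$ in a three dimensional subspace. Then $\sup_xE\|x-W\|^{-2}<\infty$, because a nearest point $x'$ to $x$ in that subspace satisfies $\|x'-W\|\le2\|x-W\|$.

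Let $\pi_m$ be the law of $y_J+W$, where $J$ is uniform on $\{1,\ldots,m\}$ and independent of $W$. Define the compact set
$$K_m=\{x_A+sh:A\ne\emptyset,\ 0\le s\le L\}.$$
Take a sample of size $n$ from $\pi_m$, with empirical measure $\widehat\pi$, and let $A$ be the set of observed values of $J$. Put $G(x)=\int\|x-y\|\,(\pi_m-\widehat\pi)(dy)$. By (3.1),
$$G(x_A)\ge(b-\beta)(1-n/m)-(1+\beta)\ge6\beta-2n/m.$$
By (A.2) with $z=Lh$ and $a=4$,
$$G(x_A+Lh)\le\Big|\int\mathrm{SGN}_h(y)\,(\pi_m-\widehat\pi)(dy)\Big|+\beta,$$
and the absolute value has expectation at most $2/\sqrt n$. Further,
$$G(x_A)-G(x_A+Lh)=\int_0^L(\widehat S_{x_A+sh}-S_{x_A+sh})(h)\,ds\le L\,D_n(K_m,h).$$
So $E\{D_n(K_m,h)\}\ge\beta/L$ when $n\ge\beta^{-2}$ and $m\ge n/\beta$. By monotonicity, the same bound holds for all smaller sample sizes.

Choose $n_1<n_2<\cdots$ with $a_n\le4^{-k}$ for $n\ge n_k$. Choose $m(k)$ so that the preceding bound holds for all sample sizes up to $n_{k+1}$. Let $\pi^k$ and $K^k$ be the images of $\pi_{m(k)}$ and $K_{m(k)}$ under $y\mapsto y/k$. This rescaling preserves the bound. Put
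$$\mu=\sum_{k\ge1}2^{-k}\pi^k,\qquad K=\{0\}\cup\bigcup_kK^k.$$
The set $K$ is compact, and $\mu$ is nonatomic. The inverse moment condition holds because $\sum_k2^{-k}k^2<\infty$.

Let $n_k\le n\le n_{k+1}$. Condition on the mixture components from which the observations are drawn, and let $\Lambda$ index those drawn from $\pi^k$. Write
$$\sum_{i\le n}(\delta_{X_i}-\mu)=U+U',\qquad U=\sum_{i\in\Lambda}(\delta_{X_i}-\pi^k).$$
Conditionally, $U$ is centered and independent of $U'$. Let $\|\cdot\|_K$ denote the supremum of the absolute integrals over $\mathcal F_{K,h}$. Conditionally, Jensen's inequality gives $E\|U'\|_K\le E\|U+U'\|_K$, and so
$$2E\|U+U'\|_K\ge E\|U\|_K\ge|\Lambda|\beta/L.$$
Since $E|\Lambda|=2^{-k}n$, we conclude that $E\{D_n(K,h)\}/a_n\ge2^{k-1}\beta/L$, which tends to infinity. ∎
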